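\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title{Multi-marginal optimal transport and multi-agent matching with constrained contracts: existence and structure of Monge solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the multi-marginal optimal transport problem of multi-agent matching has a Monge solution when contracts are confined to an arbitrary compact set and carry an arbitrary lower semicontinuous cost. This extends theorems of Pass and of Kim and Pass, in which every team must sign an interior contract. Optimal plans need no longer be unique. However, Monge solutions are dense among them, and a natural quadratic criterion selects exactly one optimal plan, which is a Monge solution. In particular, Heinich's existence theorem holds for every convex function of the sum, without strict convexity.

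We also show that the regularity we require in the contract variable is sharp: existence can fail for preferences of class $C^{1,\alpha}$ for every $\alpha<1$.
\end{abstract}

\section{Introduction}

Multi-marginal optimal transport asks how several distributions of mass should be coupled in order to produce the largest total surplus. Given compactly supported Borel probability measures $\mu_i$ on spaces $M_i$, $i=1,\dots,m$, and a continuous surplus function $b$, one maximizes
\begin{equation}\tag{MK}\label{MK}
\int_{M_1\times\dots\times M_m} b(x_1,\dots,x_m)\,d\gamma
\end{equation}
over all \emph{plans} $\gamma$, that is, measures with marginals $\mu_1,\dots,\mu_m$. An optimizer of the form $(Id,G_2,\dots,G_m)_\#\mu_1$ is called a \emph{Monge solution}. For the case $m=2$ we refer to \cite{V}. For larger $m$ and absolutely continuous $\mu_1$, Gangbo and \'Swi\c{e}ch \cite{GS} obtained a unique Monge solution for the quadratic surplus, and Heinich \cite{H} did so for strictly convex functions of $x_1+\dots+x_m$.

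Both results belong to the theory of matching for teams, developed by Carlier and Ekeland \cite{CE} and by Chiappori, McCann and Nesheim \cite{CMN}. A team $x=(x_1,\dots,x_m)$ has one member from each of $m$ populations. It chooses a contract $z$ in a manifold $Z$, and this contract is worth $f_i(x_i,z)$ to its $i$-th member. If $K\subseteq Z$ is the set of feasible contracts and $g(z)$ is the cost of executing $z$, the team generates the surplus
\begin{equation}\label{surplus}
b(x)=\max_{z\in K}s(x,z),\qquad s(x,z):=\sum_{i=1}^m f_i(x_i,z)-g(z).
\end{equation}

Pass \cite{P} considered smooth, twisted, non-degenerate $f_i$, with $g=0$, under the assumption that each team has a unique, non-degenerate optimal contract in an \emph{open} set. He proved that the optimizer is unique, is a Monge solution, and equals $(F_1,\dots,F_m)_\#\nu$, where $\nu$ is the distribution of signed contracts. Kim and Pass \cite[Theorems 3.1 and 5.1]{KP1} then showed that semiconvexity and twist suffice for a unique Monge solution, if contracts range over a manifold without boundary. For barycentric costs there are further results on Riemannian manifolds \cite{KP2}, on Alexandrov and RCD spaces \cite{J,HLZ}, on sub-Riemannian manifolds \cite{L}, and for convex functions of the displacement \cite{BFR}. In all of them the contract is free to range over the whole ambient space.

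This freedom is essential to the proofs in \cite{P,KP1}. It yields the first order condition $\sum_iD_zf_i(x_i,z)=0$, which in turn implies that a contract determines the team that signs it. The model of Carlier and Ekeland, however, is posed on a compact set of contracts, and constraints such as minimum standards or indivisible features are typically active. Buttazzo, Carlier and Eichinger \cite{BCE} studied \eqref{surplus} for $m=2$, $g=0$ and general compact $K$, and showed that $\nu$ may concentrate on $\partial K$. Teams which share a constrained contract can exchange members at no loss. Uniqueness is then false, even for quadratic $f_i$ (see subsection 5.1), and so the twist on splitting sets condition of \cite{KP1} cannot hold. To our knowledge, it has not been known whether Monge solutions exist for general $K$, even when $m=2$ and the $f_i$ are quadratic.

Our main result, Theorem \ref{main}, states that they do. Under the twist and non-degeneracy conditions of \cite{P} on the $f_i$, and in fact under weaker ones, \eqref{MK} has a Monge solution for \emph{every} compact $K$ and \emph{every} lower semicontinuous $g$, as soon as $\mu_1$ is absolutely continuous. Moreover, every optimizer is a limit of Monge solutions. Theorem \ref{select} supplies a substitute for uniqueness: exactly one optimizer maximizes the mean square of $\sum_iD_zf_i$, and it is a Monge solution. When contracts are interior and $g=0$ this quantity vanishes, and we recover the earlier uniqueness theorem.

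The proof rests on a structural fact about the map $T$ which assigns to an agent $x_1$ her contract. Almost every contract which fails to determine $x_2,\dots,x_m$ is signed by a \emph{non-atomic} distribution of agents $x_1$ (Theorem \ref{nonatomic}). The contracts in question lie on countably many hypersurfaces, so one might expect this to follow from a count of dimensions. It does not: in subsection 5.3 we construct a gradient of a convex function which maps a square \emph{injectively} into a $C^{1,\alpha}$ curve. Instead, we perturb the price paid by the first population by a small multiple of the price paid by the others. Each kink of the latter provides two ways of displacing the agents, and a volume estimate forces the two displaced sets to overlap.

Overlap arguments were used by Gigli \cite{G} and by Cavalletti and Huesmann \cite{CH} to show that optimal plans do not split mass, and we borrow from \cite{CH} the device of estimating volumes through finite approximations of the target. Building maps fibre by fibre is a familiar strategy for degenerate costs; see for instance \cite{CDS}. For the bilinear surplus, the conditional measures on the fibres were described by Caravenna and Daneri \cite{CD}; what we must exclude here is that the relevant fibres are points. Selection by a secondary variational problem, and its interpretation through a perturbed cost, come from work on Monge's original problem \cite{AP,CDP}.

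Section 2 contains our assumptions and some consequences of duality. We prove the non-atomicity theorem in Section 3 and the main results in Section 4. Section 5 treats constrained barycenters and convex functions of the sum. It also shows that three of our hypotheses, which are superfluous for interior contracts, cannot be dispensed with here.

\section{Preliminaries}

Throughout, $m\geq2$, $M_1$ is a smooth $n$-dimensional manifold and $Z$ is a smooth $k$-dimensional Riemannian manifold, both without boundary. The spaces $M_2,\dots,M_m$ are metric spaces. The supports $X_i=\spt\mu_i$ are compact, and $X=X_1\times\dots\times X_m$. The functions $f_i:M_i\times Z\to\R$ are continuous, $K\subseteq Z$ is nonempty and compact, and $g:K\to\R$ is lower semicontinuous. The maximum in \eqref{surplus} is then attained, and $b$ is continuous on $X$. We often write $y$ for a point of $M_1$.

\subsection{Definitions and assumptions}

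A function on a manifold is \emph{semiconvex} if each point has a coordinate ball on which the function becomes convex after adding $\Lambda|\cdot|^2/2$, for some $\Lambda$. A family is \emph{uniformly semiconvex} if the balls and constants can be chosen in common. Let $\partial h(z)$ be the set of covectors $a$ such that $h(w)\geq h(z)+a\cdot(w-z)+o(|w-z|)$. If $h$ is semiconvex, then $\partial h$ has nonempty values and closed graph, and $\partial h(z)$ is a singleton exactly when $h$ is differentiable at $z$. Locally, in any chart and for a suitable $\Lambda$,
\begin{equation}\label{semiconvex}
h(w)\geq h(z)+a\cdot(w-z)-\tfrac{\Lambda}{2}|w-z|^2\qquad\text{for }a\in\partial h(z).
\end{equation}

We call $z$ \emph{free} if it is an interior point of $K$ and there is a covector $\ell$ with
\begin{equation}\label{free}
g(w)\leq g(z)+\ell\cdot(w-z)+o(|w-z|).
\end{equation}
We call $z\in K$ \emph{binding} if it is not free and attains the maximum in \eqref{surplus} for some $x\in X$. Our hypotheses are the following.

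\begin{description}
\item[A1] The family $\{f_1(\cdot,z)\}_{z\in K}$ is uniformly semiconvex, and so is $\{f_i(x_i,\cdot)\}_{x_i\in X_i}$ for each $i$.
\item[A2] For $y\in X_1$, the map $z\mapsto D_yf_1(y,z)$ is injective on the subset of $K$ where it is defined. For $i\geq2$ and $z\in K$, the map $x_i\mapsto D_zf_i(x_i,z)$ is injective on the subset of $X_i$ where it is defined.
\item[A3] If $z$ is binding and $f_1(\cdot,z)$ is touched from above at $y\in X_1$ by a $C^2$ function, then $f_1$ is $C^2$ near $(y,z)$ and $D^2_{yz}f_1(y,z)$ has rank $k$.
\end{description}
For the selection theorem only, we add:
\begin{description}
\item[A4] For each $i$, $D_zf_i$ exists and is continuous on $X_i\times Z$.
\end{description}

Conditions \textbf{A1} and \textbf{A2} are the semiconvexity and twist conditions of \cite{KP1}. Condition \textbf{A3} is empty if no contract is binding; its wording allows for the cut locus of a Riemannian distance.

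In \cite{P}, all the spaces are open subsets of $\R^n$, and there are five hypotheses. Three concern the individual preferences: each $f_i$ is $C^2$ with $D^2_{x_iz}f_i$ invertible (\textbf{H1}), $z\mapsto D_{x_1}f_1$ is injective (\textbf{H4}), and each $x_i\mapsto D_zf_i$ is injective (\textbf{H5}). These three imply \textbf{A1}--\textbf{A4}, whatever $K$ and $g$ may be. The other two, which we drop, require $\sum_if_i(x_i,\cdot)$ to have a unique maximum point in the open set $Z$ (\textbf{H2}), with invertible Hessian there (\textbf{H3}).

\emph{From here until the end of Section 4, we assume \textbf{A1}--\textbf{A3} and that $\mu_1$ is absolutely continuous in local coordinates.}

\subsection{Prices and the distribution of contracts}

The material in this subsection is essentially that of \cite{CE}. We use multi-marginal duality in the following standard form (see \cite{Ke} and \cite[Sections 2--3]{KP1}). For continuous $b$ on a product of compact metric spaces, the maximum $V$ in \eqref{MK} is attained, and there are continuous $u_i:X_i\to\R$ with $\sum_iu_i(x_i)\geq b(x)$ on $X$ and $\sum_i\int u_i\,d\mu_i=V$.

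Fix such functions and define the prices
\[
\psi_i(z)=\max_{x_i\in X_i}\,[f_i(x_i,z)-u_i(x_i)],\qquad z\in Z.
\]
Let $S_i(z)$ be the set of maximizers. By \textbf{A1} each $\psi_i$ is semiconvex, and clearly
\begin{equation}\label{envelope}
\partial_zf_i(x_i,z)\subseteq\partial\psi_i(z)\qquad\text{for }x_i\in S_i(z).
\end{equation}
We have $\sum_i\psi_i\leq g$ on $K$. As $g$ is lower semicontinuous, the sets
\[
K_0=\Big\{z\in K:\sum_i\psi_i(z)=g(z)\Big\},\qquad
\Gamma=\{(x,z):z\in K_0,\ x_i\in S_i(z)\text{ for all }i\}
\]
are compact. Every bracket in the identity
\[
\sum_iu_i(x_i)-s(x,z)=\sum_i\big[u_i(x_i)+\psi_i(z)-f_i(x_i,z)\big]+\Big[g(z)-\sum_i\psi_i(z)\Big]
\]
is non-negative on $X\times K$. Hence
\begin{equation}\label{contact}
(x,z)\in\Gamma\iff\sum_iu_i(x_i)=b(x)=s(x,z).
\end{equation}
In particular $K_0\neq\emptyset$. The function
\begin{equation}\label{v}
v(y)=\max_{z\in K_0}\,[f_1(y,z)-\psi_1(z)]
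\end{equation}
is semiconvex on $M_1$. The Borel set $D$ of points of $X_1$ at which $v$ is differentiable therefore has $\mu_1(D)=1$.

\begin{lemma}\label{Tlemma}
For $y\in D$, the maximum in \eqref{v} is attained at a single point $T(y)$, and $Dv(y)=D_yf_1(y,T(y))$. The map $T:D\to K_0$ is continuous. If $(x,z)\in\Gamma$ and $x_1\in D$, then $z=T(x_1)$. A plan $\gamma$ is optimal if and only if $(x,T(x_1))\in\Gamma$ for $\gamma$-almost every $x$.
\end{lemma}

\begin{proof}
If $z$ is a maximizer, then $\partial_yf_1(y,z)\subseteq\partial v(y)=\{Dv(y)\}$. So $D_yf_1(y,z)$ exists and equals $Dv(y)$, and \textbf{A2} determines $z$. Continuity follows from this uniqueness and the compactness of $K_0$. If $(x,z)\in\Gamma$, then
\[
f_1(x_1,z)-\psi_1(z)=u_1(x_1)\geq f_1(x_1,w)-\psi_1(w)\qquad\text{for all }w,
\]
so $z$ is a maximizer in \eqref{v} for $y=x_1$. Finally, $\gamma$ is optimal exactly when $\sum_iu_i=b$ holds $\gamma$-almost everywhere, and we conclude by \eqref{contact}.
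\end{proof}

All optimizers thus have the same distribution of contracts,
\[
\nu:=T_\#\mu_1 .
\]
It is the unique solution of Carlier and Ekeland's problem
\begin{equation}\tag{MAM}\label{MAM}
\max_\sigma\ \sum_{i=1}^m\mathcal W_i(\sigma)-\int_Kg\,d\sigma ,
\end{equation}
where $\sigma$ ranges over probability measures on $K$ and $\mathcal W_i(\sigma)$ is the largest integral of $f_i$ over couplings of $\mu_i$ and $\sigma$. Indeed, gluing optimal couplings along $\sigma$ expresses the objective as $\int s\,d\pi$, for a measure $\pi$ on $X\times K$. This is at most $V$, and equality forces $\pi(\Gamma)=1$, hence $\sigma=\nu$. Conversely, Lemma \ref{Tlemma} shows that $\nu$ achieves the value $V$.

\subsection{Contracts which determine the team}

Set
\[
\varphi=\psi_2+\dots+\psi_m,\qquad N=\{z\in K_0:\varphi\text{ is not differentiable at }z\}.
\]
The set $N$ is Borel. The next lemma is the mechanism of \cite[Section 5]{KP1}, expressed in terms of prices.

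\begin{lemma}\label{Flemma}
If $z\in K_0$ is not binding, then all of $\psi_1,\dots,\psi_m$ are differentiable at $z$. In particular, every point of $N$ is binding. For $i\geq2$, there are continuous maps $F_i:K_0\setminus N\to X_i$ such that $S_i(z)=\{F_i(z)\}$.
\end{lemma}

\begin{proof}
By \eqref{contact}, each $z\in K_0$ is optimal for some team, so if it is not binding it is free. Choose any $a_i\in\partial\psi_i(z)$. Since $\sum_i\psi_i\leq g$ near $z$, with equality at $z$, \eqref{free} gives $\sum_ia_i=\ell$. The $a_i$ can be varied separately, so each $\partial\psi_i(z)$ is a singleton.

Now let $z\in K_0\setminus N$. Since $\sum_{i\geq2}\partial\psi_i(z)\subseteq\partial\varphi(z)$, each $\partial\psi_i(z)$ with $i\geq2$ is a singleton. By \eqref{envelope}, $D_zf_i(x_i,z)$ exists and equals $D\psi_i(z)$ for all $x_i\in S_i(z)$. Thus $S_i(z)$ is a singleton by \textbf{A2}. Continuity follows from compactness of $\Gamma$.
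\end{proof}

\section{Non-atomicity of the conditional measures}

It remains to understand the contracts in $N$, which may carry all of the mass of $\nu$. The following lemma converts a kink of $\varphi$ into two agents of the first population who sign the same contract. We write $|E|$ for Lebesgue measure in a chart and $B_r$ for the closed ball of radius $r$ about the origin.

\begin{lemma}\label{key}
Let $E\subseteq T^{-1}(N)$ be a Borel set with $\mu_1(E)>0$. Suppose that $T(E)$ lies in a chart of $Z$, which we use to identify covectors with elements of $\R^k$. Let $A,A'\subseteq\R^k$ be compact sets, each of which meets $\partial\varphi(T(y))$ for every $y\in E$. Then there exist $y,y'\in E$, $a\in A$, $a'\in A'$ and $t>0$ such that $T(y)=T(y')=:z$ and
\begin{equation}\label{collision}
D_zf_1(y,z)+ta=D_zf_1(y',z)+ta'.
\end{equation}
\end{lemma}

\begin{proof}
Write $f=f_1$. After passing to a subset, we may assume that $E$ is compact and lies in a chart of $M_1$. By absolute continuity, $|E|>0$.

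\emph{Step 1: choice of a base point.} By Alexandrov's theorem \cite[Theorem 14.25]{V}, at almost every point $v$ has a second order expansion and $\partial v$ has a first order expansion. Choose such a point $y_0\in E$ which is also a density point of $E$. Translate the coordinates so that $y_0=0$ and $T(y_0)=0$.

The function $f(\cdot,0)-\psi_1(0)$ lies below $v$ and agrees with it at $0$, so it is touched from above there by a quadratic polynomial. The contract $0\in N$ is binding. By \textbf{A3}, $f$ is $C^2$ near $(0,0)$ and $D^2_{yz}f(0,0)$ has rank $k$. Since $T$ is continuous, there are $c,C>0$ such that, for $y\in E$ near $0$,
\begin{align*}
c|T(y)|&\leq|D_yf(0,T(y))-D_yf(0,0)|\\
&\leq|D_yf(0,T(y))-D_yf(y,T(y))|+|Dv(y)-Dv(0)|\leq C|y|.
\end{align*}
Set $L=C/c$, $E_\rho=E\cap B_\rho$ and $Z_\rho=T(E_\rho)$. For small $\rho$, the compact set $Z_\rho$ lies in $B_{L\rho}$.

\emph{Step 2: displacing the agents.} Choose a linear map $P:\R^n\to\R^{n-k}$ such that $y\mapsto(D_zf(y,0),Py)$ has invertible derivative at $0$. The implicit function theorem gives a $C^1$ map $Y=Y(y,z,p)$, defined near $(0,0,0)$, with
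\begin{equation}\label{implicit}
D_zf(Y,z)=D_zf(y,z)+p,\qquad PY=Py,\qquad Y(y,z,0)=y.
\end{equation}
In particular $D_yY(0,0,0)=I$, and $|Y(y,z,p)-y|\leq C_1|p|$ near the origin.

Let $R=L+\max\{|a|:a\in A\cup A'\}$, and fix $\varepsilon\in(0,1)$ so small that
\begin{equation}\label{eps}
2(1-\varepsilon)^2>(1+C_1R\varepsilon)^n .
\end{equation}
For small $\rho>0$ put $t=\varepsilon\rho$, and define
\[
y_{z,a}:=Y(y,z,ta+\varepsilon z)\qquad\text{for }y\in B_\rho,\ z\in B_{L\rho},\ a\in A\cup A'.
\]
As $|ta+\varepsilon z|\leq R\varepsilon\rho$, we have
\begin{equation}\label{ball}
|y_{z,a}|\leq(1+C_1R\varepsilon)\rho .
\end{equation}
We now fix $\rho$ so small that $Z_\rho\subseteq B_{L\rho}$ and the following hold for all such $y,z,a$:
\begin{enumerate}
\item[(i)] $|E_\rho|\geq(1-\varepsilon)|B_\rho|$;
\item[(ii)] $y\mapsto y_{z,a}$ is injective on $B_\rho$, with Jacobian at least $1-\varepsilon$;
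\item[(iii)] $\|D^2_{zz}f(y_{z,a},w)-D^2_{zz}f(y,w)\|\leq\varepsilon/4$ for all $w\in B_{L\rho}$;
\item[(iv)] $\varphi$ satisfies \eqref{semiconvex} on $B_{L\rho}$, with $t\Lambda\leq\varepsilon/4$.
\end{enumerate}
Here (ii) and (iii) use only the continuity of $D_yY$ and $D^2_{zz}f$ at the origin.

\emph{Step 3: a displaced agent keeps her contract.} Consider the perturbed price
\[
\Psi(w)=\psi_1(w)+t\varphi(w)+\tfrac\varepsilon2|w|^2 .
\]
We claim the following.
\begin{quote}
$(*)$ Let $W\subseteq Z_\rho$ and $y\in B_\rho$. Suppose that $z\in W$ maximizes $f(y,\cdot)-\psi_1$ on $W$, and let $a\in(A\cup A')\cap\partial\varphi(z)$. Then $z$ is the \emph{only} maximizer of $f(y_{z,a},\cdot)-\Psi$ on $W$.
\end{quote}
To see this, put $p=ta+\varepsilon z$ and let $w\in W$. Taylor's formula for $f(y_{z,a},\cdot)-f(y,\cdot)$, together with \eqref{implicit} and (iii), gives
\[
f(y_{z,a},w)-f(y_{z,a},z)\leq f(y,w)-f(y,z)+p\cdot(w-z)+\tfrac\varepsilon8|w-z|^2 .
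\]
By (iv),
\[
\Psi(w)-\Psi(z)\geq\psi_1(w)-\psi_1(z)+p\cdot(w-z)+\tfrac{3\varepsilon}8|w-z|^2 .
\]
Subtracting, we find that the value of $f(y_{z,a},\cdot)-\Psi$ at $z$ exceeds its value at $w$ by at least $\frac\varepsilon4|w-z|^2$. This proves $(*)$.

\emph{Step 4: the volume estimate.} The set
\[
\widehat E_A=\{y_{T(y),a}:y\in E_\rho,\ a\in A\cap\partial\varphi(T(y))\}
\]
is compact, because $T$ is continuous and $\partial\varphi$ has closed graph. We show that
\begin{equation}\label{volume}
|\widehat E_A|\geq(1-\varepsilon)|E_\rho| .
\end{equation}
Take an increasing sequence of nonempty finite sets $W_j\subseteq Z_\rho$ whose union is dense in $Z_\rho$. For each $z$ in this union, choose $a(z)\in A\cap\partial\varphi(z)$. Partition $E_\rho$ into Borel sets $E_{j,z}$, $z\in W_j$, so that $z$ maximizes $f(y,\cdot)-\psi_1$ on $W_j$ whenever $y\in E_{j,z}$. By $(*)$ with $W=W_j$, the sets
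\[
\{y_{z,a(z)}:y\in E_{j,z}\},\qquad z\in W_j,
\]
are pairwise disjoint. By (ii), their union $\widehat E_j$ has measure at least $(1-\varepsilon)|E_\rho|$. All the $\widehat E_j$ lie in one ball, so the set of points belonging to infinitely many of them also has measure at least $(1-\varepsilon)|E_\rho|$.

Let $\hat y$ be such a point. Along a subsequence, $\hat y=(y_j)_{z_j,a(z_j)}$ with $y_j\in E_{j,z_j}$, and
\[
y_j\to y\in E_\rho,\qquad z_j\to z\in Z_\rho,\qquad a(z_j)\to a\in A\cap\partial\varphi(z).
\]
By continuity, $z$ maximizes $f(y,\cdot)-\psi_1$ on $Z_\rho$. Since $T(y)\in Z_\rho$ is the only maximizer on the larger set $K_0$, we have $z=T(y)$. Therefore $\hat y=y_{z,a}\in\widehat E_A$, and \eqref{volume} follows.

\emph{Step 5: overlap.} The same estimate holds for the set $\widehat E_{A'}$ defined using $A'$. By (i), \eqref{eps} and \eqref{ball}, these two sets cannot be disjoint. Let $\hat y=y_{z,a}=y'_{z',a'}$ be a common point, where $z=T(y)$ and $z'=T(y')$. By $(*)$ with $W=Z_\rho$, each of $z$ and $z'$ is the only maximizer of $f(\hat y,\cdot)-\Psi$ on $Z_\rho$. Hence $z=z'$. By \eqref{implicit}, both sides of \eqref{collision} equal $D_zf(\hat y,z)-\varepsilon z$.
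\end{proof}

Disintegrate $\mu_1=\int\mu^z\,d\nu(z)$ with respect to $T$, so that $\mu^z$ is the distribution of those agents of the first population who sign $z$.

\begin{theorem}\label{nonatomic}
For $\nu$-almost every $z\in N$, the measure $\mu^z$ has no atoms.
\end{theorem}

\begin{proof}
The function $\alpha(y)=\mu^{T(y)}(\{y\})$ is Borel on $D$. If the theorem fails, then $\{y:T(y)\in N,\ \alpha(y)>0\}$ has positive $\mu_1$-measure. For each $y$ in this set we can choose:
\begin{itemize}
\item a set $O$ from a countable base of $M_1$, with $y\in O$ and $\mu^{T(y)}(O)<2\alpha(y)$;
\item a chart containing $T(y)$, from a countable atlas of $Z$;
\item disjoint closed balls $A,A'\subseteq\R^k$, with rational centres and radii, which both meet $\partial\varphi(T(y))$.
\end{itemize}
There are countably many possible choices, so one of them works for all $y$ in a Borel set $E$ with $\mu_1(E)>0$. Lemma \ref{key} gives $y,y'\in E$ with the same contract $z$. Since $a\neq a'$, \eqref{collision} shows that $y\neq y'$. We have found two distinct points of $O$, each carrying more than half of $\mu^z(O)$, which is impossible.
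\end{proof}

\section{Monge solutions and uniqueness in the constrained problem}

We can now prove the main result.

\begin{theorem}\label{main}
Let $K\subseteq Z$ be any nonempty compact set and $g:K\to\R$ any lower semicontinuous function. Assume \textbf{A1}--\textbf{A3} and that $\mu_1$ is absolutely continuous. Then \eqref{MK}, with surplus \eqref{surplus}, has a Monge solution. More precisely, every optimizer $\gamma$ has the following properties.
\begin{enumerate}
\item For $\gamma$-almost every $x$ with $T(x_1)\notin N$, we have $x_i=F_i(T(x_1))$ for $i=2,\dots,m$.
\item The measure $\gamma$ is a weak limit of Monge solutions, under each of which $(x_2,\dots,x_m,T(x_1))$ has the same law as under $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Lemmas \ref{Tlemma} and \ref{Flemma}.

For the second, partition $X_1$ into finitely many Borel cells of diameter less than $\delta$. Let $\kappa(y)$ be the label of the cell containing $y$, and set $\xi(y)=(T(y),\kappa(y))$. Denote by $\mu^\xi$ and $\beta^\xi$ the conditional laws, under $\gamma$, of $x_1$ and of $(x_2,\dots,x_m)$ given $\xi(x_1)=\xi$. For almost every $\xi=(z,l)$, the measure $\mu^\xi$ is the normalized restriction of $\mu^z$ to the $l$-th cell. If $z\in N$, it is non-atomic by Theorem \ref{nonatomic}. If $z\notin N$, then $\beta^\xi$ is the Dirac mass at $(F_2(z),\dots,F_m(z))$.

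Fix a Borel injection $\iota:X_1\to[0,1]$ and define the Borel function
\[
U(y)=\mu^{\xi(y)}\big(\{y':\iota(y')\leq\iota(y)\}\big).
\]
For almost every $\xi$ such that $\mu^\xi$ is non-atomic, $U$ is uniformly distributed on $[0,1]$ under $\mu^\xi$. By the randomization lemma for probability kernels \cite[Lemma 3.22]{Ka}, there is a jointly Borel map $\Theta$ such that $\Theta(\xi,\cdot)$ pushes Lebesgue measure on $[0,1]$ forward to $\beta^\xi$. Set
\[
G(y)=\begin{cases}\Theta(\xi(y),U(y))&\text{if }T(y)\in N,\\ \big(F_2(T(y)),\dots,F_m(T(y))\big)&\text{otherwise,}\end{cases}
\]
and $\gamma_\delta=(Id,G)_\#\mu_1$. In both cases $G_\#\mu^\xi=\beta^\xi$ for almost every $\xi$. Therefore $(\xi(x_1),x_2,\dots,x_m)$ has the same law under $\gamma_\delta$ as under $\gamma$.

It follows that each pair $(x_i,T(x_1))$, $i=1,\dots,m$, has the same law under the two measures. Thus $\gamma_\delta$ is a plan, and it is optimal by Lemma \ref{Tlemma}. Finally, $\gamma$ and $\gamma_\delta$ have the same image under the map which replaces $x_1$ by a fixed point of its cell. This map moves points by less than $\delta$, so $\gamma_\delta\to\gamma$ weakly as $\delta\to0$.
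\end{proof}

We next determine when the stronger conclusions of \cite{P} survive.

\begin{corollary}\label{unique}
Under the hypotheses of Theorem \ref{main}, the following are equivalent:
\begin{enumerate}
\item[(a)] the optimizer is unique;
\item[(b)] every optimizer is a Monge solution;
\item[(c)] under every optimizer, $(x_2,\dots,x_m)$ is almost surely a function of the contract $T(x_1)$.
\end{enumerate}
They hold if $\nu$-almost no contract is binding, and also if $T$ is countable-to-one on a Borel set of full $\mu_1$-measure. If $T$ is injective on such a set, with inverse $F_1$, then the optimizer is $(F_1,\dots,F_m)_\#\nu$.
\end{corollary}

\begin{proof}
Clearly (c) implies (b). The average of two distinct Monge solutions is an optimizer which is not a Monge solution, so (b) implies (a). Assume (a). By Theorem \ref{main}, the optimizer $\gamma$ is a Monge solution. Let $\beta^z$ be the conditional law of $(x_2,\dots,x_m)$ given $T(x_1)=z$. The plan $\int\mu^z\otimes\beta^z\,d\nu(z)$ is optimal by Lemma \ref{Tlemma}, so it equals $\gamma$. A product measure can be concentrated on a graph over its first factor only if its second factor is a Dirac mass. This gives (c).

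If $\nu(N)=0$, then (c) holds by Theorem \ref{main}. When almost no contract is binding, $\nu(N)=0$ by Lemma \ref{Flemma}. When $T$ is countable-to-one on a set of full measure, almost every $\mu^z$ is atomic, and $\nu(N)=0$ by Theorem \ref{nonatomic}. In the injective case, we then have $x_i=F_i(T(x_1))$ almost surely for all $i=1,\dots,m$.
\end{proof}

\begin{remark}
Suppose that $g=0$, that contracts range over all of $Z$, and that the optimal contracts of teams in $X$ stay in a compact set. Taking for $K$ a compact neighbourhood of this set leaves $b$ unchanged on $X$, and no contract is binding. Corollary \ref{unique} then gives the result of \cite{KP1} for matching surpluses, under \textbf{A1} and \textbf{A2} alone. If $x_1\mapsto D_zf_1$ is injective as well, Lemma \ref{Flemma} and \eqref{envelope} show that $S_1(z)$ is a singleton for $z\in K_0$. Then $T$ is injective on a set of full measure, and we obtain the main theorem of \cite{P} together with its two corollaries.
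\end{remark}

When there are many optimizers, one Monge solution is still distinguished. Under \textbf{A4}, define
\[
\lambda(x,z)=\sum_{i=1}^mD_zf_i(x_i,z),\qquad J(\gamma)=\int|\lambda(x,T(x_1))|^2\,d\gamma(x).
\]
Here, and in the next proof, norms and inner products of covectors are those of the Riemannian metric on $Z$.

\begin{theorem}\label{select}
Assume \textbf{A4} in addition to the hypotheses of Theorem \ref{main}. Among the optimizers of \eqref{MK}, exactly one maximizes $J$, and it is a Monge solution.
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of probability measures on $\Gamma$ whose $x_i$-marginal is $\mu_i$ for each $i$. By Lemma \ref{Tlemma}, projection onto $X$ is an affine bijection from $\mathcal P$ to the set of optimizers, under which $J$ becomes $\int|\lambda|^2d\pi$. Since $\mathcal P$ is weakly compact, a maximizer $\pi$ exists. It is enough to prove that every maximizer is concentrated on a graph over $x_1$, as uniqueness then follows by averaging.

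\emph{Step 1: monotonicity among teams with the same contract.} For $(x,z),(x',z)\in\Gamma$, write $p_i=D_zf_i(x_i,z)$ and $\lambda=\sum_ip_i$, and use primes for the corresponding quantities at $x'$. Set
\[
\Delta_i=\big\langle p_i-p_i',\,(\lambda-p_i)-(\lambda'-p_i')\big\rangle .
\]
This is symmetric in $x$ and $x'$. Exchanging $x_i$ with $x_i'$ keeps both points in $\Gamma$, and changes $|\lambda|^2+|\lambda'|^2$ by $-2\Delta_i$.

Let $\pi^z$ be the conditional law of $x$ given $z$. Draw $z$ from $\nu$, and then draw $x,x'$ independently from $\pi^z$. Define $\tilde x$ by replacing $x_i$ with $x_i'$ if $\Delta_i<0$, and by $\tilde x=x$ otherwise. By symmetry, the law of $(\tilde x,z)$ belongs to $\mathcal P$, and its value of $J$ exceeds that of $\pi$ by the expectation of $\max(-\Delta_i,0)$. Hence $\Delta_i\geq0$ almost surely. By continuity, for $\nu$-almost every $z$, this inequality holds on all of $\spt\pi^z\times\spt\pi^z$.

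The set $\{(x,z):x\in\spt\pi^z\}$ is Borel and has full measure. We may therefore choose a $\sigma$-compact set $\Sigma\subseteq\Gamma\cap\{x_1\in D\}$ with $\pi(\Sigma)=1$, such that
\begin{equation}\label{monotone}
\Delta_i\geq0\quad\text{for all }i\text{, whenever }(x,z),(x',z)\in\Sigma .
\end{equation}

\emph{Step 2: the first agent determines $\lambda$.} For $y\in T^{-1}(N)$, let
\[
Q(y)=\{\lambda-p_1:(x,T(y))\in\Sigma,\ x_1=y\}.
\]
By \eqref{envelope}, $Q(y)\subseteq\partial\varphi(T(y))$. We claim that $Q(y)$ has at most one element for $\mu_1$-almost every such $y$.

If $Q(y)$ has two distinct elements, we can enclose them in small closed balls $A,A'$, and $T(y)$ in a small open coordinate set $O$, so that
\begin{equation}\label{acute}
\langle a-a',q-q'\rangle_z>0\qquad\text{for all }a,q\in A,\ \ a',q'\in A',\ \ z\in O .
\end{equation}
These sets can be taken from fixed countable families. If the claim is false, then for one such choice the set
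\[
E=\{y\in D:T(y)\in N\cap O,\ Q(y)\text{ meets both }A\text{ and }A'\}
\]
has positive measure. It is Borel, because projections of $\sigma$-compact sets are $\sigma$-compact. Let $y,y',z,a,a',t$ be given by Lemma \ref{key}. Choose $(x,z),(x',z)\in\Sigma$ with $x_1=y$, $x_1'=y'$, $q:=\lambda-p_1\in A$ and $q':=\lambda'-p_1'\in A'$. By \eqref{collision} and \eqref{acute},
\[
\Delta_1=-t\langle a-a',q-q'\rangle_z<0 .
\]
This contradicts \eqref{monotone} and proves the claim.

\emph{Step 3: the first agent determines the team.} Consider two points of $\Sigma$ with the same first coordinate $y$, outside the null set of Step 2. Both have contract $z=T(y)$. If $z\notin N$, they coincide by Lemma \ref{Flemma}. If $z\in N$, then $\lambda=\lambda'$ by Step 2, so that $\Delta_i=-|p_i-p_i'|^2$. By \eqref{monotone}, $p_i=p_i'$ for all $i$, and \textbf{A2} gives $x=x'$.
\end{proof}

Let $G^*=(G_2^*,\dots,G_m^*)$ be the map selected by Theorem \ref{select}. It is the limit of the maps obtained by replacing the constraint with a penalty.

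\begin{corollary}\label{penalty}
Let the $M_i$ and $Z$ be open subsets of $\R^n$, let $\mu_1$ be absolutely continuous, and assume \textbf{H1}, \textbf{H4} and \textbf{H5}. Let $K'\subseteq Z$ be a compact neighbourhood of $K$, and set
\[
g_\varepsilon(z)=\min_{w\in K}\Big[g(w)+\frac{|z-w|^2}{2\varepsilon}\Big].
\]
For small $\varepsilon>0$, the problem with $(K',g_\varepsilon)$ in place of $(K,g)$ has a unique optimizer $\gamma_\varepsilon=(Id,G^\varepsilon)_\#\mu_1$. As $\varepsilon\to0$, $G^\varepsilon\to G^*$ in $\mu_1$-measure.
\end{corollary}

\begin{proof}
The new surplus $b_\varepsilon(x)$ is the maximum of $\sum_if_i(x_i,z)-g(w)-|z-w|^2/(2\varepsilon)$ over $(z,w)\in K'\times K$. For fixed $w$, comparison with $z=w$ shows that any maximizing $z$ has $|z-w|^2\leq C\varepsilon$. For small $\varepsilon$, it is therefore interior to $K'$. As $g_\varepsilon$ is touched from above by a paraboloid at every point, no contract is binding, and Corollary \ref{unique} gives the first assertion.

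Expanding the $f_i$ about $w$ and maximizing in $z$, we obtain, uniformly on $X$,
\[
b_\varepsilon(x)=\max_{w\in K}\Big[s(x,w)+\frac\varepsilon2|\lambda(x,w)|^2\Big]+O(\varepsilon^2).
\]
Let $w_\varepsilon(x)$ be a Borel choice of maximizer, and let $\pi_\varepsilon$ be the law of $(x,w_\varepsilon(x))$ under $\gamma_\varepsilon$. Comparing $\gamma_\varepsilon$ with $\gamma^*=(Id,G^*)_\#\mu_1$ gives
\[
\int s\,d\pi_\varepsilon+\frac\varepsilon2\int|\lambda|^2d\pi_\varepsilon\geq V+\frac\varepsilon2J(\gamma^*)-O(\varepsilon^2).
\]
Since $\int s\,d\pi_\varepsilon\leq V$, it follows that $\int s\,d\pi_\varepsilon\to V$ and $\liminf\int|\lambda|^2d\pi_\varepsilon\geq J(\gamma^*)$. As $s$ is upper semicontinuous, every weak limit point of $\pi_\varepsilon$ lies in $\mathcal P$ and maximizes $J$. Thus $\gamma_\varepsilon\to\gamma^*$ weakly, by Theorem \ref{select}. For plans induced by maps from a fixed measure, this is equivalent to convergence in measure of the maps \cite[Lemma 5.4.1]{AGS}.
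\end{proof}

\begin{remark}[economic interpretation]
Lemma \ref{Tlemma} is purity in the sense of \cite{CE} for the first population: an agent's type determines her contract. Theorem \ref{main} says that, whatever the constraints, some equilibrium is also pure in the sense of \cite{CMN,P}: her type determines her partners. When $g=0$, the covector $\lambda$ is the shadow price of the constraint $z\in K$. Corollary \ref{penalty} says that a market in which violations are punished by steep quadratic fines approaches the equilibrium with the largest mean square shadow price.
\end{remark}

\section{Examples and applications}

The first two subsections extend the principal applications in \cite{P}. The third shows that our hypotheses cannot be relaxed in the ways that the interior theory would suggest.

\subsection{Barycenters constrained to a closed set}

\begin{corollary}
Let $M$ be a complete, connected Riemannian manifold, let $C\subseteq M$ be closed and nonempty, and let $\alpha_1,\dots,\alpha_m>0$. Let the $\mu_i$ be compactly supported probability measures on $M$, with $\mu_1$ absolutely continuous. For the surplus
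\[
b(x)=-\min_{z\in C}\sum_{i=1}^m\alpha_i\,d^2(x_i,z),
\]
Monge solutions exist and are weakly dense among the optimizers. If $M$ is a Hadamard manifold, Theorem \ref{select} applies as well.
\end{corollary}

\begin{proof}
Take $f_i=-\alpha_id^2$ and $g=0$, and let $K$ be the intersection of $C$ with a sufficiently large closed ball. The functions $-d^2(\cdot,z)$ are uniformly semiconvex for $z$ in a compact set. Wherever $d^2(\cdot,z)$ is differentiable, $z=\exp_y(-\nabla_yd^2(y,z)/2)$. For both facts see \cite{M,CMS}. They give \textbf{A1} and \textbf{A2}.

By \cite[Proposition 2.5]{CMS}, if $y$ lies in the cut locus of $z$, the second difference quotients of $d^2(\cdot,z)$ at $y$ are unbounded below. Then $f_1(\cdot,z)$ cannot be touched from above at $y$ by a $C^2$ function. Off the cut locus, $d^2$ is smooth and $z\mapsto-\nabla_yd^2(y,z)/2$ is a local inverse of $\exp_y$, so the mixed Hessian is invertible. This gives \textbf{A3}. On a Hadamard manifold, $d^2$ is smooth everywhere and \textbf{A4} holds.
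\end{proof}

Here $\nu$ is the Wasserstein barycenter \cite{AC} of the $\mu_i$ among measures supported in $C$. The case $C=M$ is treated in \cite{P} for Hadamard manifolds and in \cite{KP2} for compact manifolds. For $m=2$ and $M=\R^n$, we obtain optimal maps for the quadratic problem with a location constraint studied in \cite{BCE}.

Uniqueness fails in the simplest examples. Let $C$ be the horizontal axis in $\R^2$, and let every $\mu_i$ be uniform on $[0,1]^2$. A plan is optimal exactly when the members of almost every team have equal horizontal coordinates. Their vertical coordinates can be coupled in any way.

\subsection{Arbitrary convex functions of the sum}

\begin{corollary}
Let $h:\R^n\to\R$ be convex and $b(x)=h(x_1+\dots+x_m)$. Let the $\mu_i$ be compactly supported, with $\mu_1$ absolutely continuous. Then exactly one optimizer maximizes $\int|x_1+\dots+x_m|^2d\gamma$ among all optimizers, and it is a Monge solution. Monge solutions are weakly dense among the optimizers.
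\end{corollary}

\begin{proof}
Let $f_i(x_i,z)=x_i\cdot z$, and let $K$ be the compact set $\partial h(X_1+\dots+X_m)$. The Legendre transform $g=h^*$ is finite and lower semicontinuous on $K$, and \eqref{surplus} holds on $X$. Conditions \textbf{A1}--\textbf{A4} are immediate, and $\lambda=\sum_ix_i$. Apply Theorems \ref{main} and \ref{select}.
\end{proof}

Heinich \cite{H} requires $h$ to be strictly convex, while \cite{P} covers smooth, uniformly convex $h$. The corollary allows, for example, any norm, or the distance to any convex set. Taking $m=2$ and reflecting $\mu_2$, we also see that Monge's problem is solvable for every cost $c(x-y)$ with $c:\R^n\to\R$ concave.

\subsection{Sharpness of the hypotheses}

Suppose for a moment that no contract is binding. Then \textbf{A3} is empty. The argument of Lemma \ref{Flemma} works if the $f_i$ are merely $C^1$ in $z$. Absolute continuity is used only to differentiate $v$, for which it suffices that $\mu_1$ vanish on Lipschitz hypersurfaces. We show that none of these three relaxations is possible in the presence of constraints.

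In this subsection $m=2$ and $M_1=M_2=Z=\R^2$. We write $(x,y)$ for a team, denote coordinates by superscripts, and take $\mu_2$ to be Lebesgue measure on $I=[0,1]^2$.

\begin{lemma}\label{scheme}
Let $\mu_1$ be a non-atomic probability measure on $I$, let $K\subseteq\R^2$ be compact, and let $\Phi:\R^2\to\R^2$ be continuous and injective on $K$. Suppose that
\[
f_1(x,z)=x\cdot\Phi(z),\qquad f_2(y,z)=y^1z^1\qquad\text{for }z\in K.
\]
Suppose also that there are a convex $u:\R^2\to\R$ and a Borel map $\tau:I\to K$ such that, on a Borel set of full $\mu_1$-measure, $u$ is differentiable, $Du=\Phi\circ\tau$, and $\tau^1$ is injective. Then, for some continuous $g$, \eqref{MK} has no Monge solution.
\end{lemma}

\begin{proof}
The measure $\sigma=\tau^1_\#\mu_1$ is non-atomic and compactly supported. Its distribution function $H$ is therefore continuous, pushes $\sigma$ forward to Lebesgue measure on $[0,1]$, and is injective outside a $\sigma$-null set. Let $\zeta$ be a primitive of $H$. It is convex, and its Legendre transform $\zeta^*$ is bounded on $[0,1]$. Define
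\[
g(z)=\max_{x\in[-1,2]^2}[x\cdot\Phi(z)-u(x)]+\zeta(z^1).
\]
Then $s(x,y,z)\leq u(x)+\zeta^*(y^1)$ on $I\times I\times K$. For $\mu_1$-almost every $x$, equality holds exactly when $\Phi(z)=Du(x)$, that is $z=\tau(x)$, and $y^1=H(z^1)$.

There is a plan under which $y^1=H(\tau^1(x))$: take $y^2$ uniform and independent of $x$. Consequently every optimizer satisfies this relation almost surely, and so makes $x$ a function of $y^1$. Under a Monge solution, $y^2$ would then be a function of $y^1$. This is impossible for Lebesgue measure on $I$.
\end{proof}

Our first example shows that the $C^{1,1}$ scale in \textbf{A1} is the exact threshold.

\begin{proposition}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0$. Let $\mu_1=\mu_2$ be Lebesgue measure on $I$. There are a compact set $K$, a continuous $g$, and a function $\eta\in C^1(\R)$ with $|\eta'(r)-\eta'(r')|\leq36\,\omega(|r-r'|)$, such that \eqref{MK} has no Monge solution for
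\[
f_1(x,z)=x\cdot z,\qquad f_2(y,z)=y^1z^1+y^2\big(z^2-\eta(z^1)\big).
\]
\end{proposition}

These preferences satisfy every requirement of \textbf{A1}--\textbf{A4} other than the semiconvexity of $f_2$ in $z$. If $\omega(r)=r\log(1/r)$ for small $r$, then $f_2$ is locally $C^{1,\alpha}$ for all $\alpha<1$.

\begin{proof}
Set $\delta_1=1$. Given $\delta_j$, use the hypothesis on $\omega$ to choose an integer $q_j$ so large that
\[
\theta_j:=\omega\Big(\frac{\delta_j}{2q_j}\Big)\leq\frac1j\qquad\text{and}\qquad q_j\theta_j\geq j,
\]
and put $\delta_{j+1}=\theta_j\delta_j/(8q_j)$. With $e_j=(1,\theta_j)$ and $h_j(r)=\lfloor q_jr\rfloor/q_j$, define
\[
u(x)=\sum_j\delta_j\int_0^{e_j\cdot x}h_j(r)\,dr,\qquad \tau(x)=\sum_j\delta_jh_j(e_j\cdot x)\,e_j .
\]
Then $u$ is convex and $\tau(x)\in\partial u(x)$, so $Du=\tau$ almost everywhere.

Let $x,\tilde x\in I$ be distinct. If $h_j(e_j\cdot x)=h_j(e_j\cdot\tilde x)$ for all $j$, then
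\[
|(x^1-\tilde x^1)+\theta_j(x^2-\tilde x^2)|<1/q_j\qquad\text{for all }j.
\]
Letting $j\to\infty$ gives first $x^1=\tilde x^1$ and then, as $q_j\theta_j\to\infty$, $x^2=\tilde x^2$. Hence there is a first $j$ for which $d:=\delta_j|h_j(e_j\cdot x)-h_j(e_j\cdot\tilde x)|$ is nonzero, and then $d\geq\delta_j/q_j$. Since $0\leq h_l(e_l\cdot x)\leq2$ on $I$, the terms with $l>j$ contribute at most $4\delta_{j+1}\leq\theta_jd/2$ to each coordinate of $\tau(x)-\tau(\tilde x)$. Therefore
\[
r:=|\tau^1(x)-\tau^1(\tilde x)|\geq\frac d2\geq\frac{\delta_j}{2q_j},\qquad
|\tau^2(x)-\tau^2(\tilde x)|\leq\frac32\theta_jd\leq3r\,\omega(r).
\]
Thus $\tau^1$ is injective. Moreover, $K:=\overline{\tau(I)}$ is the graph of a function $\eta$ on a compact set $C\subseteq\R$, and $|\eta(r)-\eta(r')|\leq3|r-r'|\,\omega(|r-r'|)$ on $C$.

Extend $\eta$ continuously by constants on the two unbounded components of $\R\setminus C$. On each bounded component, use the cubic polynomial which has the given values and zero derivative at both ends. On a component of length $\ell$, we have $|\eta''|\leq18\,\omega(\ell)/\ell$. By concavity of $\omega$, the derivative $\eta'$ has modulus of continuity $18\,\omega$ there. It follows that $|\eta(r')-\eta(r)|\leq18|r'-r|\,\omega(|r'-r|)$ for $r\in C$ and $r'\in\R$. Hence $\eta'=0$ on $C$, and $\eta'$ has modulus $36\,\omega$ on $\R$. Since $f_2(y,z)=y^1z^1$ for $z\in K$, Lemma \ref{scheme} applies with $\Phi=Id$.
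\end{proof}

\begin{proposition}
Let $f_2(y,z)=y\cdot z$. In each of the following settings, there is an example with compact $K$ and continuous $g$ in which \eqref{MK} has no Monge solution.
\begin{enumerate}
\item The measure $\mu_1$ is Lebesgue measure on $I$, $f_1$ is $C^\infty$, and \textbf{A1}, \textbf{A2} and \textbf{A4} hold.
\item We have $f_1(x,z)=x\cdot z$, so that \textbf{A1}--\textbf{A4} hold, and $\mu_1$ vanishes on every set of Hausdorff dimension less than $3/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first example, let $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$. Let $\chi$ be smooth and $4$-periodic, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,3]$. Put $f_1(x,z)=x\cdot\Phi(z)$, where
\[
\Phi(z)=\sum_{j\geq1}3^{-j^2}\chi(4^jz^1)\,e_j,\qquad
K=\Big\{\Big(\sum_{j\geq1}2d_j4^{-j},\,0\Big):d_j\in\{0,1\}\Big\}.
\]
The map $\Phi$ is smooth. On $K$ it equals $\sum_j3^{-j^2}d_je_j$, and it is injective there because $3^{-j^2}>\sum_{l>j}3^{-l^2}$. Let $\tau(x)\in K$ be the point for which $d_1,d_3,\dots$ are the binary digits of $x^1$, and $d_2,d_4,\dots$ are those of $x^2$. Then $\tau^1$ is injective. The two coordinates of $\Phi(\tau(x))$ are bounded increasing functions of $x^1$ and of $x^2$, respectively. So $\Phi\circ\tau$ is almost everywhere the gradient of a convex function, and Lemma \ref{scheme} applies.

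For the second, let $d_1,d_2,\dots$ be independent and uniform on $\{0,1,2,3\}$, and let $\mu_1$ be the law of
\[
x=\Big(\sum_jd_j4^{-j},\ \sum_j(d_j\bmod2)\,2^{-j}\Big).
\]
Almost surely, $x^1$ determines $x$. Up to a null set, membership in a given grid square of side $4^{-j}$ prescribes $d_1,\dots,d_j$ and the parities of $d_{j+1},\dots,d_{2j}$. Such a square therefore has mass at most $8^{-j}$. Balls of radius $r$ thus have mass $O(r^{3/2})$, which gives the assertion about dimension. Now apply Lemma \ref{scheme} with $K=[0,1]\times\{0\}$, $\Phi=Id$, $u(x)=(x^1)^2/2$ and $\tau(x)=(x^1,0)$.
\end{proof}

\end{document}
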